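# The Sum Capacity of Heavily Loaded Binary CDMA Channels with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study synchronous Code Division Multiple Access (CDMA) with $n$ binary users, spreading gain $m$, optimally chosen binary signatures and additive *i.i.d.* noise. For all $m$, $n$ and every noise law, we prove that the sum capacity is within $K(1+m^4/n^3)$ bits of $\min\{n,mJ\}$. Here $J$ is an explicit one-chip mutual information and $K$ is an absolute constant. The estimate is informative once the load $n/m$ exceeds an absolute constant, which we do not evaluate. For $m\le n^{3/4}$ it gives the capacity within a bounded number of bits. The order of the error is optimal: whenever $F=\frac m2\log_2\frac{\pi en}{8}+1$ is at most $n$, the noiseless capacity is $F-\Theta(m^4/n^3)+O(n^{-1/3})$. Signatures with independent uniform entries cannot reach this accuracy, so we construct a different ensemble.

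## 1. Introduction

The sum capacity of a CDMA channel is well understood when the inputs are limited only in power: Gaussian inputs and Welch bound equality signatures are optimal [3]. Much less is known when both inputs and signatures are binary. We first recall the earlier work.

Chang and Weldon [4] studied the noiseless adder channel. Alishahi, Marvasti, Aref and Pad [1] gave lower bounds for all $m$, $n$ and any noise density, by averaging over matrices with independent uniform entries. They also gave an upper bound which, in the noisy case, assumes that uniform inputs are optimal. In the noiseless case their bounds agree to first order when $n$ is proportional to $m\log n$, but a gap of order $m$ remains. Other alphabets were treated in [2].

For independent random signatures, Gaussian noise and a fixed load, Tanaka [5] predicted the limiting capacity per user. Korada and Macris [6] proved that his formula is an upper bound, and equality was established in [7], [8]. An extension to other fixed, sufficiently regular channels is in [9]. These results have an $o(n)$ error and do not optimize the signatures. For real rotationally invariant signatures in Gaussian noise, replica computations predict a gain from orthogonal rows [10], [11]. The replica formula for that model was proved under a high-temperature condition in [12].

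The problem is also related to central limit theorems. Lattice local limit theorems were obtained by Fourier inversion in [13]–[15], for $n$ polynomially larger than $m$. The entropic theorem of [16] has an error term of order at least $m^2/n$ and requires inputs with a density.

In this paper we prove, for all $m$, $n$ and every noise law $\nu$, that

$$\min\{n,mJ\}-K\Big(\frac{m^4}{n^3}+n^{-1/3}\Big)\le C(m,n,\nu)\le\min\Big\{n,\;mJ+1+\frac{Km\log 2n}{n}\Big\},\tag{1}$$

with $J$ defined in (2). No density, moment or symmetry is assumed, and $\nu$ may depend on $m$ and $n$. The lower bound is void for loads below an absolute constant. We also show that a loss of order $m^4/n^3$ really occurs, for instance without noise when $mJ+1\le n$ and $m\gg n^{2/3}$. In that case independent signatures lose at least order $m^2/n$, so no analysis of the ensemble used in [1], [5]–[9] can give (1).

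Section 2 fixes the notation. Section 3 contains the main lower bound and Section 4 the upper bounds. Section 5 treats large systems and compares the results with earlier ones, and Section 6 concludes. The signatures are constructed and analyzed in the appendices.

## 2. Preliminaries

### 2.1. Binary CDMA channels

The channel is $Y=\frac1{\sqrt m}AX+N$, where $A\in\{\pm1\}^{m\times n}$, $X\in\{\pm1\}^n$, and $N$ has *i.i.d.* entries with an arbitrary law $\nu$ on $\mathbb R$. Let $C(A,\nu)$ be the maximum of $I(X;Y)$ over product laws of $X$, and let $C(m,n,\nu)=\max_AC(A,\nu)$. We omit $\nu$ when there is no noise.

Information is in bits unless stated otherwise, and $\log=\log_2$. The letters $K,c$ denote positive absolute constants that may change from line to line. We put

$$\beta=\frac nm,\qquad\alpha=\frac mn,\qquad\Delta=\frac{m^4}{n^3}=m\alpha^3=n\alpha^4,\qquad F(m,n)=\frac m2\log\frac{\pi en}8+1.$$

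For every $\epsilon>0$ we have $\alpha\le\epsilon\Delta+(\epsilon n)^{-1/3}$. "Large $\beta$" means larger than an absolute constant; then $n\ge\beta$ is large too. We write $\varphi_v$ for the centered Gaussian density with covariance $vI$ in any dimension, $Z$ for a standard Gaussian vector, and $\|\cdot\|$ for the operator norm.

Let $\chi(x)=\prod_ix_i$. For sign vectors $a,x$ that differ in $d$ places, $a\cdot x=n-2d$ and $(-1)^d=\chi(a)\chi(x)$. So, given $a$, the parity $\chi(x)$ and the residue $a\cdot x \bmod 4$ determine each other. All $m$ noiseless chips therefore carry one common bit.

Let $S_n$ be a sum of $n$ independent fair signs. Its entropy is $H_n=\frac12\log\frac{\pi en}2+O(1/n)$. We define

$$J=I\Big(S_n;\ \frac{S_n}{\sqrt m}+N_1\ \Big|\ S_n\bmod4\Big).\tag{2}$$

Without noise, $J=H_n-1$ and $mJ+1=F+O(\alpha)$.

### 2.2. Known inequalities

**(T1)** [17] If $W$ is a sum of $k$ independent signs, with mean $\mu$ and variance $v>0$, then $|\mathbb P(W=s)-2\varphi_v(s-\mu)|\le K/v$ for $s\in k+2\mathbb Z$.

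**(T2)** [18] Let $\xi_1,\dots,\xi_M\in\mathbb R^k$ be *i.i.d.*, centered and subgaussian with an absolute constant. With probability at least $1-2e^{-t}$,
$$\Big\|\sum_j(\xi_j\xi_j^T-\mathbb E\xi_j\xi_j^T)\Big\|\le K\big(\sqrt{M(k+t)}+k+t\big).$$

**(T3)** (Bakry–Émery [19]) Let $\mu_1$ be a probability measure with density $e^{-\Phi}$ on a convex set, where $\nabla^2\Phi\succeq I$. Then, in nats, $D(\mu_0\|\mu_1)\le\frac12\mathbb E_{\mu_0}|\nabla\ln(d\mu_0/d\mu_1)|^2$.

**(T4)** (Talagrand [20]) In nats, $\mathcal W_2(W,Z)^2\le2D(W\|Z)$, where $\mathcal W_2$ is the quadratic Wasserstein distance.

## 3. Lower Bounds for the Sum Channel Capacity

In this section $X$ is uniform. We need signatures whose output is very close to Gaussian.

**Lemma 1:** Let $\beta$ be large.

(a) If $m\ge n^{2/3}$ is a power of two and $\beta\ge\frac12\ln^3n$, there is $B\in\{\pm1\}^{m\times n}$ with
$$\sum_u\frac{\mathbb P(BX=u)^2}{\frac12\,4^m\varphi_n(u)}\le e^{K\Delta}.\tag{3}$$

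(b) If $\beta\le\ln^3n$ and $\tau=\alpha^8$, there is $B\in\{\pm1\}^{m\times n}$ such that $\|BB^T/n-I\|_F^2\le K\Delta$ and the density $p$ of $BX+\sqrt{\tau n}\,Z$ satisfies
$$\int p^2/\varphi_{(1+\tau)n}\le e^{K\Delta}.\tag{4}$$

The proof occupies Appendices A and B.

### 3.1. Noiseless channels

**Theorem 1:** If $\beta$ is large and $\beta\ge\ln^3n$, some signature matrix $A$ satisfies
$$H(AX)\ge F(m,n)-K(\Delta+n^{-1/3}).$$

**Proof:** Let $\bar m$ be the least power of two that is at least $\max\{m,n^{2/3}\}$, and put $\bar\Delta=\bar m^4/n^3$. Then $\bar m/n\le\bar\Delta\le16(\Delta+n^{-1/3})$. Lemma 1(a) applies to $(\bar m,n)$. Since $\mathbb E|BX|^2=\bar mn$, Jensen's inequality and (3) give
$$H(BX)\ge-\mathbb E\log\big(\tfrac12\,4^{\bar m}\varphi_n(BX)\big)-K\bar\Delta=F(\bar m,n)-K\bar\Delta.$$
Let $A$ consist of $m$ rows of $B$. As $AX$ determines $\chi(X)$, each deleted row costs at most $H_n-1\le\frac12\log\frac{\pi en}8+K/n$ bits. ∎

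### 3.2. Noisy channels

**Theorem 2 (Lower bound for arbitrary noise):** For all $m$, $n$ and $\nu$,
$$C(m,n,\nu)\ge\min\{n,mJ\}-K(\Delta+n^{-1/3}).$$

**Proof:** If $\beta$ is bounded, then $K\Delta\ge n$ for a suitable $K$. So let $\beta$ be large. Write $U=AX$ and $\chi=\chi(X)$.

First suppose $\beta\ge\ln^3n$, and take $A$ from Theorem 1. Conditionally on $\chi$, the divergence between the law of $U$ and the product of its marginals is
$$m(H_n-1)-(H(U)-1)\le K(\Delta+n^{-1/3}).$$
By data processing, the same bound holds for the corresponding divergence of $Y$. That divergence equals $mJ-I(X;Y|\chi)$. Since $I(X;Y)\ge I(X;Y|\chi)$, this case is complete.

Now suppose $\beta\le\ln^3n$. Then $\Delta\ge n/\ln^{12}n\ge n^{4/5}$, so errors of order $n^{4/5}$ are harmless. Take $B$ from Lemma 1(b) and put $\eta=\sqrt{1-\alpha^3}$. Obtain $A$ by flipping the entries of $B$ independently with probability $(1-\eta)/2$. Denote the rows by $A_g$ and $B_g$.

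*Step 1: a decoding metric.* For $s\in n+2\mathbb Z$, let $\nu_s$ be the law of $s/\sqrt m+N_1$, and put
$$Q_s=\sum_{s'\equiv s\ (4)}4\varphi_n(s')\,\nu_{s'},\qquad\ell(s,\cdot)=\frac{d\nu_s}{dQ_s}\le\frac1{4\varphi_n(s)}.$$
Define $\kappa(s,s')=\int\ell(s',y)\,\nu_s(dy)$ if $s\equiv s'\pmod 4$, and $\kappa(s,s')=0$ otherwise. Then
$$\kappa(s,s')=\kappa(s',s),\qquad\sum_{s'}4\varphi_n(s')\kappa(s,s')=1.\tag{5}$$
Let $s_0=(\frac12n\ln n)^{1/2}$, so that $4\varphi_n(s)\ge n^{-3/4}$ for $|s|\le s_0$. Put
$$\tilde\ell(s,y)=\ell(s,y)1_{|s|\le s_0}+\frac1n\in\Big[\frac1n,n\Big],\qquad\Lambda(x')=\prod_g\tilde\ell(A_g\cdot x',Y_g).$$

*Step 2: the transmitted word.* We claim that
$$\mathbb E\,(mJ-\log\Lambda(X))_+\le2n^{4/5}.\tag{6}$$
Each $U_g$ has the law of $S_n$. By Poisson summation, $Q_s$ has mass at most $1+1/n$. Nonnegativity of divergence thus gives $\mathbb E\log\ell(U_g,Y_g)\ge J-\log(1+1/n)$. Passing to $\tilde\ell$ costs at most
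$$\mathbb E\,1_{|S_n|>s_0}(2\log n+S_n^2/n)\le Kn^{-1/4}\log n,$$
by Hoeffding's inequality. Hence $L_g=\log\tilde\ell(U_g,Y_g)$ has mean at least $J-n^{-1/5}$.

The $L_g$ are bounded by $\log n$ in absolute value, and are independent given $X$. Let $f(x)=\int\log\tilde\ell(s,y)\,\nu_s(dy)$ with $s=\sum_ix_i$. Its Fourier–Walsh expansion gives, for $g\ne h$,
$$\operatorname{Cov}(L_g,L_h)=\sum_{T\neq\emptyset}\eta^{2|T|}\hat f(T)^2\prod_{i\in T}B_{gi}B_{hi}.$$
Here $\hat f(T)$ depends only on $j=|T|$. Put $\rho_{gh}=B_g\cdot B_h/n$. The average of the last product over sets of size $j$ is within $j^2/n$ of $\rho_{gh}^j$, as one sees by comparing sampling with and without replacement. Since $j^2\eta^{2j}\le\beta^6$, the covariance is at most $(|\rho_{gh}|+\beta^6/n)\log^2n$.

Lemma 1(b) gives $\sum_{g\ne h}|\rho_{gh}|\le Km\sqrt\Delta$. Therefore $\operatorname{Var}\log\Lambda(X)\le Kn^{3/2}\log^2n$, and (6) follows.

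*Step 3: the competing words.* Call $x'$ *far* from $x$ if their Hamming distance $d$ is even and $\alpha^5n\le d\le(1-\alpha^5)n$. Let $\Xi$ be the sum of $\Lambda(x')$ over all $x'$ far from $X$. We claim that
$$\mathbb E\,\Xi\le2^{n+K\Delta}.\tag{7}$$

Fix a far pair $x,x'$ and a row $g$, and put $u=B_g\cdot x$, $u'=B_g\cdot x'$. The pair $(A_g\cdot x,A_g\cdot x')$ has mean $\eta(u,u')$ and covariance
$$\Sigma_d=\alpha^3\begin{pmatrix}n&n-2d\\n-2d&n\end{pmatrix}\succeq2\tau nI.$$
Its half-sum and half-difference are independent sums of independent signs, each with variance at least $\tau n$. Let $\phi_d$ be the $N(0,\Sigma_d)$ density. Applying (T1) to both sums gives, for $s\equiv s'\pmod4$,
$$\mathbb P(A_g\cdot x=s,\ A_g\cdot x'=s')\le8\phi_d(s-\eta u,s'-\eta u')+K(\tau n)^{-3/2}.$$

We use this on the range $|s-\eta u|\le\sqrt n\ln n$, $|s'|\le s_0$. By (5), the sum of $\kappa$ over this range is at most $Kn^{5/4}\ln n$. The remaining values of $s$ have total probability at most $2e^{-(\ln n)^2/2}$, and $\tilde\ell\le n$. As $\tau\ge\ln^{-24}n$, we get
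$$\mathbb E\big[\tilde\ell(A_g\cdot x',Y_g)\,\big|\,X=x\big]\le k_d(u,u')+n^{-1/5},$$
where
$$k_d(u,u')=8\sum_{s,s'}\kappa(s,s')\,\phi_d(s-\eta u,s'-\eta u')\ge0.$$
Multiply over the rows, which are independent given $X$, and then drop the constraint that the distance equals $d$. With $X'$ an independent copy of $X$,
$$\mathbb E\,\Xi\le2^n\sum_d\mathbb E\prod_g\big(k_d(B_g\cdot X,B_g\cdot X')+n^{-1/5}\big),\tag{8}$$
where $d$ runs over the far distances.

Expand the product and consider a set $R$ of $r$ rows. Let $p_R$ be the density of the $R$-coordinates of $\eta(BX+\sqrt{\tau n}Z)$, and put $v=\eta^2(1+\tau)n<n$. By (4), scaling and Cauchy–Schwarz, $\int p_R^2/\varphi_v\le e^{K\Delta}$.

Let $(\zeta_g,\zeta_g')_{g\in R}$ be independent centered Gaussian pairs with covariance $\Sigma_d-\eta^2\tau nI$. Each of their coordinates has variance $n-v$. Extend $\kappa$ to vectors as a product over coordinates. Then
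$$\mathbb E\prod_{g\in R}k_d(B_g\cdot X,B_g\cdot X')=8^r\sum_{s,s'}\kappa(s,s')\,\mathbb E\,p_R(s-\zeta)p_R(s'-\zeta')\le2^r\sum_s\frac{\mathbb E\,p_R(s-\zeta)^2}{\varphi_n(s)}.$$
The inequality follows from (5) and $2ab\le a^2\varphi_n(s')/\varphi_n(s)+b^2\varphi_n(s)/\varphi_n(s')$.

For fixed $\zeta$, the function $p_R(s-\zeta)^2/\varphi_n(s)$ is a positive combination of isotropic Gaussian densities of variance at least $\eta^2\tau n/2\ge\sqrt n$. By Poisson summation, $2^r$ times its sum over $(n+2\mathbb Z)^r$ is at most $(1+Ke^{-\sqrt n})^r\le2$ times its integral. Also,
$$\mathbb E\frac1{\varphi_n(s+\zeta)}=\frac{(n/v)^r}{\varphi_v(s)},\qquad(n/v)^r\le(1-\alpha^3)^{-m}\le e^{2\Delta}.$$
So the expectation for each $R$ is at most $e^{K\Delta}$. The right side of (8) is therefore at most $2^nn(1+n^{-1/5})^me^{K\Delta}$, which proves (7).

*Step 4: the equivocation.* List the words of parity $\chi$ in decreasing order of $\Lambda$, breaking ties lexicographically. Let $M$ be the position of $X$. As in the guessing bounds of [21], comparison with the law proportional to $1/j$ gives
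$$H(X|Y,A)\le1+H(M)\le1+\log(1+n)+\mathbb E\log M.$$
At most $2(e\beta^5)^{\alpha^5n}\le2^{K\Delta}$ listed words are not far from $X$. Hence $M\le2^{K\Delta}+\Xi/\Lambda(X)$, and
$$\log M\le1+K\Delta+(n-mJ)_++\log(1+2^{-n}\Xi)+(mJ-\log\Lambda(X))_+.$$
By (6), (7) and Jensen's inequality, $H(X|Y,A)\le(n-mJ)_++K\Delta$. Some realization of $A$ therefore has $I(X;Y)\ge\min\{n,mJ\}-K\Delta$. ∎

**Corollary 1:** For all $m$ and $n$, $\;C(m,n)\ge\min\{n,F\}-K(\Delta+n^{-1/3})$.

**Proof:** Outside the range of Theorem 1 we have $\Delta\ge c$, and Theorem 2 suffices. ∎

## 4. Upper Bounds for the Sum Channel Capacity

The bounds of this section do not assume that uniform inputs are optimal.

**Theorem 3 (Upper bound for arbitrary noise):** For all $m$, $n$ and $\nu$,
$$C(m,n,\nu)\le\min\{n,\ mJ+1+K\alpha\log2n\}.$$

**Proof:** The bound $n$ is clear. With $U=AX$, we have $I(X;Y)\le1+\sum_gI(U_g;Y_g|\chi)$. Define the channel $O(s)=(s/\sqrt m+N_1,\ s\bmod4)$. It suffices to show that every sum $S$ of $n$ independent signs satisfies
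$$I(S;O(S)\mid S\bmod4)\le J+K(\log2n)/n.$$

Put $\mathcal I(S)=I(S;O(S))$. For independent integer variables $R$ and $T$, the chain rule and shift invariance give
$$\mathcal I(R+T)=\mathcal I(R)+I(T;O(R+T)).\tag{9}$$
Let $T$ be a sum of $q=\lceil16\ln2n\rceil$ new fair signs. Revealing $T$ can only decrease the information carried by the channel, so
$$I(S;O(S)\mid S\bmod4)\le I\big(S+T;O(S+T)\mid(S+T)\bmod4\big)=\mathcal I(S+T)-1.$$

We replace the signs of $S$ by fair ones, one at a time, in the manner of Lindeberg. Let $\xi$ be the current sign, $t$ its mean, $\xi_0$ its fair replacement, and $R$ the sum of all other signs, including those of $T$. Put $\theta=\mathbb E[\xi_0|O(R+\xi_0)]$. The two conditional output laws have densities $1\pm\theta$ with respect to their average. With $\phi(u)=(1+u)\ln(1+u)-u$, equation (9) gives, in nats,
$$\mathcal I(R+\xi)-\mathcal I(R+\xi_0)=\mathbb E\Big[\tfrac t2\big(\phi(\theta)-\phi(-\theta)\big)-\phi(t\theta)\Big]\le\tfrac13\mathbb E\big[|t|\theta^2(|\theta|-|t|)\big].\tag{10}$$
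We used $\phi(u)\ge u^2/3$ and $|\phi(u)-\phi(-u)|\le\frac23|u|^3$ on $[-1,1]$. Both follow from the series $\phi(u)=\sum_{j\ge2}(-u)^j/(j(j-1))$.

If $R$ contains $j-1$ fair signs, exchangeability shows that $\theta$ is a conditional expectation of the average of $j$ fair signs. Jensen's inequality then gives $\mathbb Ee^{\lambda\theta}\le e^{\lambda^2/(2j)}$ and $\mathbb E\theta^4\le3/j^2$.

First replace the signs with $|t|>1/2$. For each of them, (10) is at most $\mathbb P(|\theta|>1/2)\le2e^{-q/8}\le n^{-2}$.

After this, every sign has $|t|\le1/2$. Such a sign can be generated by declaring it fair with probability $1/2$, and giving it mean $2t$ otherwise. Apply the exchangeability argument conditionally on these declarations for the other $n-1$ signs of $S$. It gives $\mathbb E\theta^4\le3\,\mathbb E(1+\mathrm{Bin}(n-1,\frac12))^{-2}\le K/n^2$. Since (10) is at most $\mathbb E\theta^4/12$, all the replacements together give
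$$\mathcal I(S+T)\le\mathcal I(S_{n+q})+K/n.$$
Finally, (9) and data processing give $\mathcal I(S_{n+q})-\mathcal I(S_n)\le H_{n+q}-H_n\le Kq/n$, and $\mathcal I(S_n)=J+1$. ∎

Theorems 2 and 3 prove (1). Since $\alpha\log2n\le K(1+\Delta)$, they also give
$$|C(m,n,\nu)-\min\{n,mJ\}|\le K(1+\Delta).$$

**Remark 1:** The replacement argument also works for $O(s)=s/\sqrt m+N_1$. It then gives $C(m,n,\nu)\le mI(S_n;S_n/\sqrt m+N_1)+K\alpha\log2n$. Up to the last term, this is the upper bound conjectured in [1, Proposition 4].

We next show that every signature matrix leaves an entropy deficit of order $\Delta$.

**Theorem 4:** Let $m\le n$ and $A\in\{\pm1\}^{m\times n}$, and let $X$ have any product law. Let $N'$ be an independent centered vector with a density and $\mathbb E|N'|^2=vm$. Then the differential entropy satisfies
$$h(AX+N')\le\tfrac m2\log(2\pi en)-c\Delta+Kv\alpha.$$

**Proof:** Put $t=\mathbb EX$, $W=(A(X-t)+N')/\sqrt n$ and
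$$\Gamma=\mathcal W_2(W,Z)^2+\alpha|t|^2+v\alpha.$$
We have $\mathbb E|W|^2=m-\alpha|t|^2+v\alpha$. So (T4) gives, in nats,
$$\tfrac m2\ln(2\pi e)-h(W)=D(W\|Z)+\tfrac12\alpha|t|^2-\tfrac12v\alpha\ge\tfrac12\Gamma-v\alpha.$$
It remains to prove $\Gamma\ge c\Delta$.

Delete $N'$, and replace each $X_i-t_i$ with $|t_i|>1/4$ by an independent fair sign. This moves $W$ by at most $K\Gamma$ in mean square. The result has the form $V\xi$, where the $\xi_i$ are independent standardized signs of bias at most $1/4$, and the columns of $V$ satisfy $|v_i|^2\ge15\alpha/16$.

Write $V=(VV^T)^{1/2}P$ with $PP^T=I$, and let $p_i$ be the columns of $P$. Let $\lambda_j$ be the eigenvalues of $VV^T$. Comparing standard deviations along its eigenvectors, as in [22], gives
$$\|V-P\|_F^2=\sum_j(\sqrt{\lambda_j}-1)^2\le\mathcal W_2(V\xi,Z)^2\le K\Gamma.$$
Hence $\mathcal W_2(P\xi,Z)^2\le K\Gamma$.

Let $\mathcal G=\{i:|p_i|^2\ge\alpha/4\}$. Every other index has $|v_i-p_i|^2\ge\alpha/5$. If $|\mathcal G|<n/2$, then $\Gamma\ge cm\ge c\Delta$ and we are done. Otherwise put $e_i=p_i/|p_i|$ and
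$$\Theta=\sum_{i,j\in\mathcal G}(e_i\cdot e_j)^4\ge n/2.$$

Let $\sigma^2\ge15/16$ be the variance of the $j$th sign before standardization. For $|u|\le1$,
$$|\mathbb Ee^{\mathrm iu\xi_j}|^2=1-\sigma^2\sin^2(u/\sigma)\le1-u^2+\tfrac{16}{45}u^4\le e^{-u^2-cu^4},$$
because $e^{-u^2}\ge1-u^2+u^4/e$ and $16/45<1/e$. Since $\sum_j(e_i\cdot p_j)^2=1$, it follows that
$$\mathbb E\cos(e_i\cdot P\xi)\le e^{-1/2}-c\sum_j(e_i\cdot p_j)^4.$$
Let $f(u)=\cos u+\frac12e^{-1/2}u^2$ and $\Phi(y)=\sum_{i\in\mathcal G}f(e_i\cdot y)$. The vectors $P\xi$ and $Z$ have the same covariance, so
$$\mathbb E\Phi(Z)-\mathbb E\Phi(P\xi)\ge c\alpha^2\Theta.$$

The Hermite expansion of $f'$ starts in degree three, which gives $\mathbb E|\nabla\Phi(Z)|^2\le K\Theta$. Also $\|\nabla^2\Phi\|\le2\|\sum_{i\in\mathcal G}e_ie_i^T\|\le8/\alpha$. Taylor's formula along an optimal coupling now yields
$$c\alpha^2\Theta\le K\sqrt{\Theta\Gamma}+K\Gamma/\alpha.$$
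Thus $\Gamma\ge c\alpha^4\Theta\ge c\Delta$. ∎

**Corollary 2 (The noiseless channel):** If $F(m,n)\le n$, then
$$c\,\frac{m^4}{n^3}-Kn^{-1/3}\le F(m,n)-C(m,n)\le K\frac{m^4}{n^3}+Kn^{-1/3}.$$

**Proof:** The right inequality is Corollary 1. For the left, note that $F\le n$ forces $m\le n$. Given $\chi$, the vector $AX$ lies in a coset of $4\mathbb Z^m$. With $N'$ uniform on $[-2,2]^m$, we therefore have
$$H(AX)\le1+H(AX|\chi)\le1-2m+h(AX+N').\tag{11}$$
Apply Theorem 4 with $v=4/3$, and use $\alpha\le\epsilon\Delta+(\epsilon n)^{-1/3}$ with a small $\epsilon$. ∎

**Proposition 1 (Independent signatures):** Let $m\le n/2$ and let $A$ be uniform on $\{\pm1\}^{m\times n}$. Let $N'$ be independent noise with a density and covariance $vI$. With the maximum taken over product laws,
$$\mathbb E_A\max h(AX+N')\le\frac m2\log(2\pi en)-\Big(\frac{m(m-1)}{4n}-v\alpha\Big)\log e.$$
In particular, by (11), $\;\mathbb E\,C(A)\le F-\frac{m(m-1)}{4n}\log e+2\alpha$.

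**Proof:** The entropy is at most $\frac12\log\det(2\pi e(AA^T+vI))$. Let $(n)_k=n!/(n-k)!$. The Cauchy–Binet formula gives
$$\mathbb E\det(AA^T+vI)=\sum_k\binom mkv^{m-k}(n)_k\le(n)_m(1+2v/n)^m.$$
Now use Jensen's inequality and $(n)_m\le n^me^{-m(m-1)/(2n)}$. ∎

## 5. Asymptotic Analysis

### 5.1. Noiseless channels

Let $n\to\infty$ with $\zeta=n/(m\log n)$ bounded away from zero. Corollary 1 and Theorem 3 give
$$\frac{C(m,n)}n=\min\Big\{1,\ \frac1{2\zeta}\Big(1+\frac{\log(\pi e/8)}{\log n}\Big)\Big\}+O(\log^{-4}n).$$
This refines the limit $\min\{1,1/(2\zeta)\}$ of [1]. Corollary 2 shows moreover that, in the range $F\le n$, we have $F-C(m,n)\to0$ if and only if $m=o(n^{3/4})$.

For comparison, the lower bound of [1, Theorem 1] is $n-\log\sum_j\binom n{2j}\big(\binom{2j}j4^{-j}\big)^m$. By $\binom{2j}j4^{-j}\ge(\pi(j+\frac12))^{-1/2}$ and Jensen's inequality, it is at most $1+\frac m2\log\frac{\pi(n+2)}4$ for $n\ge2$. When $F\le n$, it therefore falls short of the capacity by at least $(\frac12\log\frac e2-o(1))m\approx0.22m$ bits. The upper bound $mH_n$ exceeds the capacity by $(1+o(1))m-1$ bits.

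### 5.2. Gaussian noise and comparison with Tanaka's formula

**Corollary 3:** Let the noise be Gaussian with fixed variance $\sigma^2>0$, and let $n\to\infty$ with $\beta\ge2$ fixed. Put $c_G=\frac1{2\beta}\log(1+\beta/\sigma^2)$. Every limit point $c^*$ of $C(m,n,\nu)/n$ satisfies
$$\min\{1,c_G\}-K\beta^{-4}\le c^*\le\min\{1,c_G\}.$$
If $\sigma^2\le c\beta^{-2}$, then also $c^*\le c_G-c\beta^{-4}$.

**Proof:** The Gaussian capacity formula gives $J\le\beta c_G$. Given $S_n\bmod4$, the first $n-1$ signs are still independent and fair, so $S_n/\sqrt m$ converges in law to $N(0,\beta)$. Lower semicontinuity of mutual information gives $J\to\beta c_G$. Now use (1). The last claim is Theorem 4 with $v=m\sigma^2$. ∎

For every large $\beta$ there are noise levels with $c_G\le1$ and $\sigma^2\le c\beta^{-2}$. So the order $\Delta$ in Theorem 2 is optimal at large fixed loads as well.

By Proposition 1, the limit for independent signatures, which is Tanaka's formula, is at most $c_G-(\frac14-\sigma^2)\beta^{-2}\log e$. For large $\beta$, $\sigma^2\le1/8$ and $c_G\le1$, our lower bound exceeds it by at least $c\beta^{-2}$ bits per user.

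## 6. Conclusion

We have determined the sum capacity of binary CDMA within $K(1+m^4/n^3)$ bits for every *i.i.d.* noise law, and shown that this order cannot be reduced uniformly in the noise. The constants are not optimized, and we claim no numerical improvement for small systems. We have not determined the coefficient of $m^4/n^3$ or the capacity at moderate loads. We have also not settled the conjecture of [1] that uniform inputs are exactly optimal.

**Appendix A**

**Construction of the signatures**

**Lemma 2:** There is an absolute constant $K_0$ with the following property. Let $k$ be a power of two, and let $E$ be a symmetric $k\times k$ matrix with zero diagonal. For every integer $M\ge K_0(\|E\|+k)$, some $C\in\{\pm1\}^{k\times M}$ satisfies $\|E+CC^T-MI\|\le K_0k$.

**Proof:** Suppose $\|E\|\ge k$, and put $M'=\lceil4\|E\|\rceil$. Following Krivine's rounding [23], let
$$\Sigma=I-\sin\big[\pi E/(2M')\big],$$
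with the sine taken entrywise. The operator norm is submultiplicative for entrywise products, so $\|\Sigma-I\|\le\sinh(\pi/8)<1/2$. Let $\xi=\operatorname{sign}(g)$ with $g\sim N(0,\Sigma)$. The arcsine identity gives $\mathbb E\xi\xi^T=I-E/M'$.

Write $g=g'+g''$ with independent centered Gaussian terms, where $g'\sim N(0,I/2)$. Given $g''$, the entries of $\xi$ are independent, and $\mathbb E[u\cdot\xi|g'']$ is $K|u|$-Lipschitz in $g''$. By Hoeffding's lemma and Gaussian concentration, $\xi$ is subgaussian with an absolute constant.

By (T2), there are $M'$ sign columns $C'$ with $\|E+C'C'^T-M'I\|\le K\sqrt{k\|E\|}$. This new error has zero diagonal, and its norm is at most $\|E\|/2$ as long as $\|E\|\ge4K^2k$. By iteration we reach an error of order $k$ with at most $10\|E\|$ columns.

Fill the remaining columns with copies of a Hadamard matrix of order $k$. Only the last, incomplete copy changes the error, and by at most $k$. ∎

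Now let $m\ge n^{2/3}$ be a power of two, and let $\beta$ be large. Let $L$ be the power of two in $(\sqrt\beta/2,\sqrt\beta]$, and put $k=m/L\ge\sqrt n$. For sufficiently large absolute integers $K_1,K_2$, put
$$n_1=\lceil K_1\sqrt{mn}/L\rceil,\qquad n_2=K_2m,\qquad n_0=\lfloor n/L\rfloor-n_1-2n_2.$$
Then $n-Ln_0\le K\sqrt{mn}$ and $n_0\ge m\sqrt\beta/2$.

**Lemma 3:** With probability at least $1/2$, a uniform $G\in\{\pm1\}^{m\times n_0}$ extends to a matrix $B\in\{\pm1\}^{m\times n}$ with the following properties. Write $V=B/\sqrt n$, with columns $v_j$, and $E=VV^T-I$. Then
$$\|E\|\le K\sqrt\alpha,\qquad\|E\|_F^2\le K\Delta,\tag{A1}$$
$$\|V_T\|^2\le K\big(\sqrt\alpha+\sqrt{|T|/n}\big)\quad\text{for every set $T$ of columns},\tag{A2}$$
$$\sum_{i,j}(v_i\cdot v_j)^4\le K\Delta.\tag{A3}$$

**Proof:** Split the rows into $L$ groups of size $k$. Let $(h_{tl})$ be a Hadamard matrix of order $L$ whose first column consists of ones. Let $D_l$ be the diagonal matrix equal to $h_{tl}$ on group $t$. For a matrix $M$ with row blocks $M_t$, put
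$$\mathcal E(M)=[D_1M,\dots,D_LM].$$
Its Gram matrix $\mathcal E(M)\mathcal E(M)^T$ is block diagonal, with blocks $LM_tM_t^T$. We build $B$ from four parts.

1. Start with $B^{(0)}=\mathcal E(G)$. By (T2), except with probability $2Le^{-k}$, all groups satisfy $\|G_tG_t^T-n_0I\|\le K\sqrt{mn}/L$.

2. Apply Lemma 2 to each of these errors, with $n_1$ columns. Stack the results into $G'$ and append $\mathcal E(G')$. The off-diagonal part of the Gram matrix now consists of blocks $E_t$ with $\|E_t\|\le K_0m$.

3. Apply Lemma 2 to $E_t/2$, with $n_2$ columns, obtaining $C_t$. For each $t$, take two copies of an $m\times n_2$ sign matrix with orthogonal rows. Replace group $t$ by $C_t$ in one copy and by $-C_t$ in the other, and append both. The products between different groups cancel. The block errors become $E_t+2(C_tC_t^T-n_2I)$, of norm at most $2K_0k$.

4. Choose the remaining columns, fewer than $L$, arbitrarily.

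The matrix $BB^T-nI$ has operator norm at most $2K_0k+Lm\le K\sqrt{mn}$. Its Frobenius norm is at most $2K_0k\sqrt m+Lm\le Km^2/\sqrt n$, because $m\ge n^{2/3}$. This proves (A1). Let $B^{(1)}$ consist of parts 2–4. Subtracting the Gram matrix of $B^{(0)}$ from that of $B$ shows that $\|B^{(1)}\|^2\le K\sqrt{mn}$.

For (A2), apply (T2) to each set $T$ of columns of $G$, with $t=m+|T|+\ln\binom{n_0}{|T|}$. Use $\ln\binom{n_0}{j}\le2\sqrt{jn_0}$. Except with probability $2e^{-m}$, all these sets satisfy $\|G_T\|^2\le K(m+\sqrt{|T|n_0})$. Summing over the $L$ copies of $G$ and using Cauchy–Schwarz gives $\|B^{(0)}_T\|^2\le K(Lm+\sqrt{|T|n})$. Adding $\|B^{(1)}\|^2$ proves (A2).

The sum in (A3) equals $n^{-4}|\sum_jb_j^{\otimes4}|^2$, where $b_j$ are the columns of $B$. So we may treat $B^{(0)}$ and $B^{(1)}$ separately. For $B^{(1)}$,
$$\sum_{i,j}(b_i\cdot b_j)^4\le m^2\sum_{i,j}(b_i\cdot b_j)^2\le m^3\|B^{(1)}\|^4\le Km^4n.$$
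In $B^{(0)}$, the diagonal terms contribute at most $m^4n$. Distinct copies of one column of $G$ are orthogonal. Every other pair has $\mathbb E(b_i\cdot b_j)^4\le3m^2$, and $m^2n^2\le m^4n$. Markov's inequality gives the required bound with probability at least $0.9$. ∎

**Appendix B**

**Proof of Lemma 1**

We use Fourier inversion on a lattice, as in [13]–[15], together with the Bargmann transform [24]. Keep the setting of Lemma 3. For $z=x+\mathrm iy\in\mathbb C^m$, put $w_j=v_j^Tz$ and
$$\Psi(z)=\pi^{-m}e^{-2|x|^2}\prod_j|\cosh w_j|^2,\qquad\Psi^*(z)=\pi^{-m}e^{-2|x|^2}\prod_j|\sinh w_j|^2.$$
Let $\mathcal Q=[-\pi\sqrt n/4,\ \pi\sqrt n/4]^m$.

**Lemma 4:** For every bounded measurable $\omega\ge0$ on $\mathcal Q$, some $B$ satisfying (A1) has
$$\int_{\mathbb R^m\times\mathcal Q}\omega(y)(\Psi+\Psi^*)\,dx\,dy\le e^{K\Delta}\sup\omega+e^{-cm\sqrt\beta}\int_{\mathcal Q}\omega.$$

**Proof:** Take $B$ as in Lemma 3, so that $\|V\|^2\le3/2$. Let $\Omega=\{|z|^2\le\varepsilon n\}$, where $\varepsilon\le1/2$ is a small absolute constant chosen below.

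*The integral of $\Psi$ over $\Omega$.* Let $\gamma$ be the Gaussian measure with density $\pi^{-m}e^{-|z|^2}$. Put $\psi(w)=\ln|\cosh w|^2-\operatorname{Re}w^2$. Then
$$\Psi\,dx\,dy=\exp\Big(\sum_j\psi(w_j)+\operatorname{Re}z^TEz\Big)d\gamma.$$
We have $\psi(w)\le|w|^2$ everywhere. On $|w|\le1$, the function $\psi$ is harmonic and equals $-\frac16\operatorname{Re}w^4+O(|w|^6)$.

A smooth radial cutoff gives a function $\tilde\psi\ge\psi$ that equals $\psi$ for $|w|\le1/2$ and $|w|^2$ for $|w|\ge1$. Everywhere,
$$\|\nabla^2\tilde\psi\|\le K\min\{|w|^2,1\},\qquad\big|\nabla(\tilde\psi+\tfrac16\operatorname{Re}w^4)\big|\le K|w|^5.$$
The mean of $\tilde\psi$ on the circle $|w|=r$ vanishes for $r\le1/2$, and so is at most $Kr^8$ for all $r$. Put $\Phi(z)=\sum_j\tilde\psi(w_j)+\operatorname{Re}z^TEz$.

For $z\in\Omega$, at most $2\sqrt\varepsilon\,n$ indices have $|w_j|^2>\sqrt\varepsilon$. Applying (A2) to this set, together with (A1), gives
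$$\|\nabla^2\Phi(z)\|\le K(\sqrt\varepsilon+\varepsilon^{1/4}+\sqrt\alpha)\le1,$$
once $\varepsilon$ is small and $\beta$ is large.

Let $\mu_0=\gamma(\cdot|\Omega)$ and $\mu_1\propto e^\Phi\mu_0$. Markov's inequality gives $\gamma(\Omega)\ge1/2$, so $\mu_0\le2\gamma$. Since $|z|^2$ has Hessian $2I$, (T3) applies to $\mu_1$:
$$\ln\mathbb E_{\mu_0}e^\Phi-\mathbb E_{\mu_0}\Phi=D(\mu_0\|\mu_1)\le\mathbb E_\gamma|\nabla\Phi|^2.$$

Under $\gamma$, each $w_j$ is a circular complex Gaussian of variance $\alpha$. The measure $\mu_0$ is invariant under $z\mapsto e^{\mathrm i\theta}z$. Hence $\mathbb E_{\mu_0}\Phi\le K\sum_j\mathbb E_\gamma|w_j|^8\le K\Delta$. Moreover,
$$\mathbb E_\gamma|\nabla\Phi|^2\le K\Big(\mathbb E_\gamma\Big|\sum_jw_j^3v_j\Big|^2+\sum_j\mathbb E_\gamma|w_j|^{10}+\|E\|_F^2\Big)\le K\Delta.$$
Here we used $\mathbb E_\gamma w_i^3\bar w_j^3=6(v_i\cdot v_j)^3$, (A3) and (A1). Thus $\int_\Omega\Psi\le e^{K\Delta}$.

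*The remaining integrals.* For real $a,b$,
$$|\cosh(a+\mathrm ib)|^2=\cosh^2a-\sin^2b\le e^{a^2}\min\{1,\ \cos^2b+a^2\}.$$
The same bound holds for $\sinh$, with $\sin^2b$ in place of $\cos^2b$. Therefore
$$\Psi\le\pi^{-m}e^{-|x|^2/2}\prod_{j\le n_0}\min\{1,\ \cos^2(v_j\cdot y)+(v_j\cdot x)^2\},$$
and likewise for $\Psi^*$ with sines. These majorants involve only the independent columns of $G$.

For $y\in\mathcal Q$ and $j\le n_0$,
$$\tfrac12\le\mathbb E\cos^2(v_j\cdot y)=\tfrac12\Big(1+\prod_g\cos\frac{2y_g}{\sqrt n}\Big)\le\tfrac12\big(1+e^{-2|y|^2/n}\big).$$
Suppose $|x|^2\le\varepsilon n/4$. Then each factor for $\Psi^*$ has mean at most $1-\varepsilon/4$. So does each factor for $\Psi$ when $z\notin\Omega$, since then $|y|^2\ge3\varepsilon n/4$. If instead $|x|^2>\varepsilon n/4$, then $e^{-|x|^2/2}\le e^{-|x|^2/4-\varepsilon n/16}$.

In all cases, the majorant of $\Psi1_{\Omega^c}+\Psi^*$ has mean at most $2\pi^{-m}e^{-|x|^2/4-\varepsilon n_0/16}$. Recall that $n_0\ge m\sqrt\beta/2$. By Markov's inequality, with probability at least $3/4$ its integral against $\omega$ is at most $e^{-cm\sqrt\beta}\int\omega$. This event intersects the event of Lemma 3. ∎

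**Proof of Lemma 1(a):** Let $U=BX$ and $U'=BX'$, with $X'$ an independent copy of $X$. Equal parities imply $U-U'\in4\mathbb Z^m$, and unequal parities imply $U\ne U'$. Hence
$$1_{U=U'}=\frac{1+\chi(X)\chi(X')}2\Big(\frac2{\pi\sqrt n}\Big)^m\int_{\mathcal Q}e^{\mathrm iy\cdot(U-U')/\sqrt n}dy.$$
When $U=U'$ we also have
$$e^{|U|^2/(2n)}=(2/\pi)^{m/2}\int_{\mathbb R^m}e^{-2|x|^2+x\cdot(U+U')/\sqrt n}dx.$$
Multiply these identities and average over $X,X'$. The left side of (3) is then exactly $\int_{\mathbb R^m\times\mathcal Q}(\Psi+\Psi^*)$.

Apply Lemma 4 with $\omega=1$. Since $\beta\ge\frac12\ln^3n$, its second term is at most $e^{-cm\sqrt\beta}(\pi\sqrt n/2)^m\le e^{-m}\le\Delta$. This gives (3). ∎

**Proof of Lemma 1(b):** Here $m\ge n^{2/3}$. Both conclusions survive the deletion of rows. So we may round $m$ up to a power of two while keeping $\tau$ fixed, after which $(\alpha/2)^8\le\tau\le\alpha^8$.

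For real $u,u'$, evaluating two Gaussian integrals gives
$$\int_{\mathbb R}\frac{\varphi_\tau(s-u)\varphi_\tau(s-u')}{\varphi_{1+\tau}(s)}ds=\frac{1+\tau}\pi\int_{\mathbb C}e^{-\tau|z|^2-2x^2+zu+\bar zu'}dx\,dy.$$
Apply this to each coordinate of $VX$ and $VX'$, and average. The result is
$$\int\frac{p^2}{\varphi_{(1+\tau)n}}=(1+\tau)^m\int_{\mathbb C^m}e^{-\tau|z|^2}\Psi.$$

For $l\in\mathbb Z^m$, shifting $y$ by $\pi\sqrt n\,l/2$ turns $\Psi$ into $\Psi$ or $\Psi^*$, according to the parity of $\sum_gl_g$. The last integral is therefore at most the one in Lemma 4, with
$$\omega(y)=\sum_{l\in\mathbb Z^m}e^{-\tau|y+\pi\sqrt n\,l/2|^2}.$$
Since $\tau n\ge\sqrt n$, we have $\sup_{\mathcal Q}\omega\le(1+Ke^{-c\tau n})^m\le2$. Also $\int_{\mathcal Q}\omega=(\pi/\tau)^{m/2}\le(K\beta^4)^m$. So the second term of Lemma 4 is at most $1$ for large $\beta$. Finally, $(1+\tau)^m\le e^\Delta$ and $\Delta\ge1$, which gives (4). ∎
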